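# Short Proofs for the Maximum Flow Problem with Minimum Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *maximum flow problem with minimum quantities (MFPMQ)*, an arc that carries any flow must carry at least a prescribed amount. Thielen and Westphal proved that approximating MFPMQ within any positive factor is strongly NP-hard, even on bipartite graphs. We give a simpler proof, in which the feasible flows are exactly the cubic subgraphs of a given graph and no capacity exceeds 3.

We also simplify their results for special cases. On series-parallel graphs, one recursion on intervals replaces their two dynamic programs. It takes pseudo-polynomial time for arbitrary minimum quantities, and $\mathcal O(m^2)$ instead of $\mathcal O(m^5)$ time when all $m$ arcs share one minimum quantity. On general graphs, a short reduction shows that the problem is strongly NP-complete when every minimum quantity equals 3.

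**Keywords:** maximum flow problem, minimum quantities, inapproximability, cubic subgraphs, series-parallel graphs

## 1 Introduction

Maximum flows can be computed in polynomial time, even if lower bounds are imposed on the arcs [1]. This changes when a lower bound applies only to arcs that are actually used, as with minimum lot sizes in transportation. We study the resulting problem in the notation of [9].

**Definition 1 (MFPMQ).**
INSTANCE: *A directed graph $G=(V,R)$, possibly with parallel arcs, two terminals $s,t\in V$, and, for each arc $r$, a capacity $u(r)\in\mathbb N\cup\{+\infty\}$ and a minimum quantity $\lambda(r)\in\mathbb N_0$ with $\lambda(r)\le u(r)$.*
TASK: *Maximize the value of a feasible flow.*

Here, $f:R\to\mathbb N_0$ is a *feasible flow* if inflow equals outflow at each vertex other than $s$ and $t$, and
$$f(r)\in\{0\}\cup[\lambda(r),u(r)]\qquad\text{for all } r\in R.$$
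Its *value* $\operatorname{val}(f)$ is the net outflow of $s$, and OPT denotes the optimal value. The decision version asks whether a given value can be reached or exceeded.

An *approximation within a positive factor* is a polynomial-time algorithm that returns a feasible flow of value at least $\alpha\cdot\mathrm{OPT}$, where $\alpha>0$ may depend on the instance. All intervals are intervals of integers. Running times count arithmetic operations and comparisons.

### 1.1 Previous Work

Haugland, Eleyat, and Hetland [5] introduced MFPMQ and proved weak NP-completeness on series-parallel graphs. Eleyat et al. [3] proved strong NP-hardness on general graphs. For the closely related all-or-nothing flow problem with a target value, Alexandersson [2] gave a reduction from 3-SAT.

The closest work is that of Thielen and Westphal [9]. Their lead result, Theorem 1, is the inapproximability on bipartite graphs. They also give an $\mathcal O(mM^2)$ algorithm for series-parallel graphs, where $M$ is an upper bound on the flow value. For a common minimum quantity $\lambda$, they prove weak NP-completeness (their Theorem 2), a $(2-\frac1\lambda)$-approximation (their Theorem 4), and an $\mathcal O(m^5)$ bound on series-parallel graphs (their Theorem 6).

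Minimum quantities are studied further in the thesis of Sieber [8]. We have not compared our results with its full text, and we claim no priority for the strengthened statements that come with our proofs.

### 1.2 Our Contribution

Our main contribution is a simpler proof of Theorem 1 of [9]. The original proof encodes an exact cover as a flow of a prescribed value. It then excludes all other positive values by an extra arc whose minimum quantity grows with the instance. We start instead from a problem that already asks for a *nonempty* solution. The target value, the extra arc, and the large numbers all disappear, and only flow conservation has to be checked. The one device we retain from [9] is an all-or-nothing arc that switches a group of unit arcs on or off.

We then treat the other theorems of [9]. Their strongly polynomial algorithm stores a union of intervals for each possible number of used arcs, and combines these sets by intersections and Minkowski sums. We keep their intervals and operations, but show that the number of used arcs need not be recorded. The remaining recursion works for arbitrary minimum quantities, so it also replaces their pseudo-polynomial algorithm and its two lemmas. Finally, we replace their reduction from PARTITION by a shorter one with constant capacities.

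No result of [9] is used in our proofs. We rely only on two NP-complete problems from [4], standard flow theory [1], and the decomposition of series-parallel graphs [10].

## 2 Inapproximability on Bipartite Graphs

An instance of CUBIC SUBGRAPH is an undirected graph $H=(W,E)$. Call a set $E'\subseteq E$ *cubic* if every vertex has degree 0 or 3 in $(W,E')$. The question is whether a nonempty cubic set exists. This problem is NP-complete [4, Problem GT32, attributed there to Chvátal].

**Theorem 1.** *Approximating MFPMQ within any positive factor is strongly NP-hard, even if the graph is bipartite and $\lambda(r)=u(r)\in\{1,2,3\}$ for every arc $r$.*

*Proof.* Given $H=(W,E)$, take the vertex set $\{s\}\cup E\cup W\cup\{t\}$ and the following arcs:

- $(s,e)$ with $\lambda=u=2$, for each $e\in E$;
- $(e,w)$ with $\lambda=u=1$, for each $e\in E$ and both ends $w$ of $e$;
- $(w,t)$ with $\lambda=u=3$, for each $w\in W$.

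This network has linear size and is bipartite with sides $\{s\}\cup W$ and $E\cup\{t\}$.

The capacities, the minimum quantities, and conservation at a vertex $e\in E$ allow exactly two possibilities: the three arcs at $e$ are all empty or all full. A flow on the first two kinds of arcs is therefore the same thing as a set $E'\subseteq E$, namely the set of those $e$ whose arcs are full. The inflow at $w\in W$ is then the degree of $w$ in $(W,E')$, and the arc $(w,t)$ can carry this amount if and only if it is 0 or 3.

Thus, feasible flows correspond bijectively to cubic sets $E'$, and the flow corresponding to $E'$ has value $2|E'|$. An approximation within a positive factor returns a flow of positive value exactly when one exists, so it decides CUBIC SUBGRAPH. As all numbers are at most 3, the hardness is strong. ∎

## 3 An Interval Algorithm for Series-Parallel Graphs

A *series-parallel graph* is a single arc from its source to its sink, or is composed of two disjoint series-parallel graphs $G_1,G_2$. A *series composition* glues the sink of $G_1$ to the source of $G_2$. A *parallel composition* glues source to source and sink to sink. For a graph with $m$ arcs, a binary decomposition tree recording these $m-1$ compositions can be found in $\mathcal O(m)$ time [10].

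Let $S_G$ be the set of values of feasible flows in $G$. A feasible flow in a composition is a pair of feasible flows in $G_1$ and $G_2$. In the series case their values must agree, and in the parallel case their values add. Hence
$$
S_G=\begin{cases}
[0,0]\cup[\lambda(r),u(r)] & \text{for a single arc } r,\\
S_{G_1}\cap S_{G_2} & \text{for a series composition},\\
S_{G_1}+S_{G_2} & \text{for a parallel composition},
\end{cases}\tag{1}
$$
where $A+B=\{a+b:a\in A,\ b\in B\}$. Both operations distribute over unions, and nonempty intervals satisfy
$$
[a,b]\cap[c,d]=[\max\{a,c\},\min\{b,d\}],\qquad [a,b]+[c,d]=[a+c,b+d].\tag{2}
$$
So we can evaluate (1) on lists of intervals. We discard dominated entries as we go, as in the knapsack algorithm of Nemhauser and Ullmann [7].

**Algorithm 1.**

INPUT: An instance of MFPMQ on a series-parallel graph.

OUTPUT: A list $L_G$ of intervals for each graph $G$ in the decomposition tree.

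METHOD: Work upwards from the leaves. For a single arc $r$, form $[0,0]$ and $[\lambda(r),u(r)]$. For a composition, form $I\cap J$ (series) or $I+J$ (parallel) for all $I\in L_{G_1}$ and $J\in L_{G_2}$. In each case, delete empty intervals and keep only one longest interval for each left endpoint.

**Lemma 1.** *The union of the intervals in $L_G$ is $S_G$. Each left endpoint is the sum of the minimum quantities over some set of arcs of $G$.*

*Proof.* The first claim follows from (1) by induction, since every deleted interval is empty or lies in one that is kept. The second claim holds for a single arc. By (2), a new left endpoint is either an old one or the sum of one from $G_1$ and one from $G_2$. These graphs share no arc, so the claim is preserved. ∎

Consequently, OPT is the largest right endpoint at the root, and the instance is unbounded if this endpoint is $+\infty$.

To recover a flow of a given value $F$, store with each interval the pair that produced it, and descend the tree.

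- If $F\in I\cap J$, pass $F$ to both children.
- If $F\in[a,b]+[c,d]$, pass $\max\{a,F-d\}\in[a,b]$ to $G_1$ and the remainder $\min\{F-a,d\}\in[c,d]$ to $G_2$.

The values reaching the leaves are the arc flows. This takes $\mathcal O(m)$ time.

For the running time, let $\Lambda:=\sum_{r\in R}\lambda(r)$. By Lemma 1, every left endpoint lies in $[0,\Lambda]$. If an integer bound $M\ge\mathrm{OPT}$ is given, we also drop all intervals starting above $M$. This leaves the root list unchanged, because (2) never decreases a left endpoint and every left endpoint at the root is a feasible value.

Put $K:=\min\{\Lambda,M\}$, or $K:=\Lambda$ if no bound is given. We store each list as an array indexed by the left endpoints $0,\dots,K$. A composition then handles at most $(K+1)^2$ pairs, each in constant time. We obtain:

**Theorem 2.** *On series-parallel graphs with $m$ arcs, MFPMQ can be solved in the pseudo-polynomial time $\mathcal O(m(K+1)^2)$.*

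## 4 A Common Minimum Quantity on General Graphs

An instance of EXACT COVER BY 3-SETS consists of a set $X$ of $n$ elements and a family $\mathcal T$ of three-element subsets of $X$. The question is whether some subfamily partitions $X$. This problem is NP-complete [4, Problem SP2].

The next proof uses two observations from [9]: fewer than $2\lambda$ units cannot be split between arcs of minimum quantity $\lambda$, and parallel arcs with $u=\lambda$ carry a multiple of $\lambda$ in total.

**Theorem 3.** *The decision version of MFPMQ is strongly NP-complete, even if all minimum quantities equal 3 and all capacities are 3 or 4.*

*Proof.* The set of used arcs is a certificate, since fixing it leaves an ordinary flow problem with lower bounds [1]. So the problem is in NP.

For hardness, take the vertex set $\{s\}\cup X\cup\mathcal T\cup\{t\}$. Add arcs $(s,x)$ for $x\in X$ and $(x,T)$ for $x\in T\in\mathcal T$, all of capacity 4. From each $T\in\mathcal T$, add four parallel arcs of capacity 3 to $t$. All minimum quantities are 3. We claim that the value $4n$, which is the total capacity leaving $s$, is attained if and only if an exact cover exists.

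Given an exact cover, send 4 units from $s$ through each element to the triple covering it. Each such triple receives 12 units and fills its four arcs to $t$.

Conversely, in a flow of value $4n$, each element receives 4 units. As $4<2\cdot3$, it sends them all to one triple. A triple chosen by $i\le3$ elements receives $4i$ units and sends out a multiple of 3, so $i\in\{0,3\}$. The chosen triples therefore partition $X$. ∎

This network also gives the inapproximability theorem of [9] without reference to CUBIC SUBGRAPH. As in [9], attach a new source to $s$ by one arc with $\lambda=u=4n$. The graph is layered and hence bipartite, and it has a flow of positive value if and only if an exact cover exists.

For completeness, we include the approximation result. The algorithm and the cut argument are those of [9]. We only replace their auxiliary lemma by the inequality (3).

**Theorem 4.** *For finite capacities and a common minimum quantity $\lambda\ge2$, a feasible flow $f$ with $\mathrm{OPT}\le(2-\frac1\lambda)\operatorname{val}(f)$ can be found in polynomial time.*

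*Proof.* Let $g$ be an integral maximum flow, without minimum quantities, for the capacities $k(r):=\lfloor u(r)/\lambda\rfloor\ge1$. Then $f:=\lambda g$ is feasible, and
$$u(r)\le\lambda k(r)+\lambda-1\le(2\lambda-1)k(r).\tag{3}$$
Summing (3) over a minimum cut for the capacities $k$ gives $\mathrm{OPT}\le(2\lambda-1)\operatorname{val}(g)=(2-\frac1\lambda)\operatorname{val}(f)$. ∎

## 5 A Common Minimum Quantity on Series-Parallel Graphs

We now run Algorithm 1 when all arcs have the same minimum quantity $\lambda$. By Lemma 1, the left endpoints for a graph with $m'$ arcs lie in $\{0,\lambda,\dots,m'\lambda\}$. Its list therefore fits into an array with $m'+1$ cells, where cell $l$ holds the interval starting at $l\lambda$. (If $\lambda=0$, only cell 0 is used.)

By (2), combining cells $l_1$ and $l_2$ updates cell $\max\{l_1,l_2\}$ or cell $l_1+l_2$. Composing graphs with $m_1$ and $m_2$ arcs thus takes $\mathcal O((m_1+1)(m_2+1))=\mathcal O(m_1m_2)$ time.

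The products $m_1m_2$ sum to $\binom m2$ over the whole tree, since each pair of arcs is counted once, at its lowest common ancestor. This count is familiar from dynamic programming on trees (cf. [6] for knapsack problems of this kind). Every finite endpoint is at most $m\lambda$ plus the sum of the finite capacities, so all numbers have polynomial length. We obtain:

**Theorem 5.** *On series-parallel graphs with $m$ arcs and a common minimum quantity, MFPMQ can be solved in the strongly polynomial time $\mathcal O(m^2)$.*
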